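# Stochastic Online Linear Regression: What the Forward Algorithm Gains over Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouhamma, Maillard and Perchet recommend the forward algorithm over ridge because their regret bound for ridge has a factor that grows with $\kappa=X^2/\lambda$. We ask whether such a factor belongs to ridge or only to its analysis. For fixed features, both algorithms have worst-case regret asymptotic to $\sigma^2d\log T$. For adaptive features, the forward algorithm keeps this regret and ridge is strictly worse in every dimension $d\ge2$. We find ridge's exact constant for $d=2$ and show that its ratio to the forward constant tends to $1+\kappa$ as $d$ grows. The forward algorithm has its own defect: with a strong signal it loses a factor of order $\sqrt d$ for every $\lambda$. We give a variant free of both defects. It attains the minimax regret $X^2S^2+\sigma^2d\log T$ with sharp constants, which no tuning of ridge does.

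## 1 Introduction and preliminaries

The forward algorithm [2, 3] differs from online ridge regression by adding the current feature to the design matrix before predicting. Ouhamma, Maillard and Perchet [1] compare the two under stochastic, unbounded observations and without clipping. The leading term of their ridge bound deteriorates as the regularization decreases, while that of their forward bound does not. Since both are upper bounds, it remains open whether the algorithms themselves differ at first order. We show that they do, and that the difference comes from letting features depend on past observations.

**Setup:** At round $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le X$, predicts $\hat y_t$, and observes
$$y_t=x_t^\top\theta_*+\epsilon_t,\qquad \|\theta_*\|\le S .$$
For some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{u\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}$ for all $u$. The rule producing the features is the *design*. It is *fixed* if the features are deterministic, and *adaptive* in general. As in [1], the regret is
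$$\bar R_T=\sum_{t\le T}\big[(y_t-\hat y_t)^2-\epsilon_t^2\big],\qquad\text{so that}\qquad \mathbb E\bar R_T=\mathbb E\sum_{t\le T}(\hat y_t-x_t^\top\theta_*)^2 .$$
The *worst-case regret* $\mathcal R_T^{\mathcal A}$ of an algorithm $\mathcal A$ is the supremum of $\mathbb E\bar R_T^{\mathcal A}$ over $\|\theta_*\|\le S$ and all designs, with independent $\mathcal N(0,\sigma^2)$ noise. We take $X,S,\sigma,\lambda>0$ and write
$$G_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad b_t=\sum_{s\le t}y_sx_s,\qquad h_t=x_t^\top G_t^{-1}x_t,\qquad \kappa=\frac{X^2}\lambda,$$
$$\Lambda_T=\log\det(G_T/\lambda)\ \le\ \bar\Lambda_T=d\log(1+T\kappa/d).$$

**Online ridge regression:** This algorithm predicts $\hat y_t^{\mathtt r}=x_t^\top G_{t-1}^{-1}b_{t-1}$. We denote its error by $\Delta_t=\hat y^{\mathtt r}_t-x_t^\top\theta_*$.

**The forward algorithm:** This algorithm predicts $\hat y_t^{\mathtt f}=x_t^\top G_t^{-1}b_{t-1}=(1-h_t)\hat y_t^{\mathtt r}$. It is ridge with the provisional label $0$ attached to $x_t$.

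**Related work.** The recursion behind our upper bounds is classical [3, 4, 6]. Wei [5] used it to relate the accumulated prediction error of least squares to $\sigma^2\Lambda_T$, almost surely, when $h_t\to0$. The factor $1+\kappa$ is familiar for deterministic disturbances [7].

Lai and Wei [4] gave an adaptive design that makes least squares inconsistent, and our lower bounds use a rescaled form of its feedback rule. Khamaru et al. [8] and Lattimore [9] show that adaptivity inflates the *estimation* error in a given direction. Chen et al. [10] rule out sublinear regret uniformly over all comparators and feature scales when $d\ge2$. These works do not separate the cumulative prediction errors of the two algorithms.

Replacing the provisional label by a hint is known [11, 12], as are convex combinations of adaptive filters [13] and the potential argument for gradient descent [14]. What is new in our variant is the choice of hint and step size. Zhu, Duchi and Van Roy [15] obtain an additive separation of signal and noise costs, up to logarithms, for Bayesian linear bandits.

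**Paper outline and contributions:** Section 2 records what existing techniques give. Section 3 separates ridge from the forward algorithm and introduces the variant. Section 4 determines the minimax regret and compares it with optimally tuned ridge. Proofs are in the appendices.

## 2 Existing bounds and limitations

### 2.1 Upper bounds

The high probability bounds of [1, Theorems 3.2 and 3.3] have leading terms $\frac{\kappa}{\log(1+\kappa)}\sigma^2d^2\log^2T$ for ridge and $\sigma^2d^2\log^2T$ for the forward algorithm. The adversarial analysis [3] gives $\bar R^{\mathtt f}_T\le\lambda S^2+\sum_th_ty_t^2$, and hence $\mathbb E\bar R_T^{\mathtt f}\le\lambda S^2+(X^2S^2+\sigma^2)\bar\Lambda_T$. For ridge, the classical recursion yields the following baseline (Appendix A).

**Proposition 2.1.** *For every design,*
$$\mathbb E\bar R_T^{\mathtt r}\le(1+\kappa)(\lambda S^2+\sigma^2\bar\Lambda_T).\tag{1}$$
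*For every fixed design,*
$$\mathbb E\bar R_T^{\mathtt r}\le(1+\kappa)\lambda S^2+\sigma^2\bar\Lambda_T+\kappa\sigma^2d.\tag{2}$$

### 2.2 Limitations

The order $d\log T$ is thus known for both algorithms, and the comparison concerns its coefficient. By (2), fixed features cannot make that coefficient depend on $\lambda$.

One could expect the same of adaptive features. Bounded features force $\sum_th_t^2\le2d\log(1+\kappa)$ (Lemma A.1), so $h_t\to0$, which is Wei's regime. In particular, the two predictions nearly agree outside a number of rounds that does not grow with $T$. We show that these few rounds can carry a constant fraction of the regret.

## 3 Sharp bounds

### 3.1 Online ridge regression

Define
$$\Psi(z)=\sum_{j\ge0}\frac1{(z+j)^2}-\frac1z,\qquad \gamma(\kappa)=\max_{z>0}\Big(z-\frac1\kappa\Big)\Psi(z).$$
Lemma A.4 shows that $\kappa/8\le\gamma(\kappa)\le\kappa/4$.

**Theorem 3.1** (The constant of ridge). *Fix $d,X,S,\sigma,\lambda$. Then*
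$$d+(d-1)\gamma(\kappa)\le\liminf_{T\to\infty}\frac{\mathcal R_T^{\mathtt r}}{\sigma^2\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_T^{\mathtt r}}{\sigma^2\log T}\le d+(d-1)\kappa .$$
*For $d=2$ the limit exists and equals $2+\gamma(\kappa)$.*

For example, when $d=2$ and $\lambda=X^2$ the constant is about $2.1455$. In high dimension, the baseline (1) is asymptotically exact.

**Theorem 3.2** (Tightness of the factor $1+\kappa$). *Fix $d$ and $\kappa_0>0$. As $T\to\infty$, uniformly over $X,S,\sigma,\lambda$ with $\kappa\ge\kappa_0$,*
$$\mathcal R_T^{\mathtt r}\ge\big(1-7d^{-1/5}-o(1)\big)(1+\kappa)(\lambda S^2+\sigma^2d\log T).$$

The proofs are in Appendices B and C. The design feeds the running mean of the noise back into a coordinate that it barely explores. Each well-explored coordinate supplies about $\sigma^2\log T$ of squared error, and the feedback moves part of it into the weak coordinate. The ridge estimate there drifts to order $\sqrt{\log T}$, even when $\theta_*=0$. The design then queries that coordinate at full norm. The strength of the feedback depends on $T$, so there is no conflict with almost sure limits along a single design.

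### 3.2 The forward algorithm

**Theorem 3.3.** *For every design,*
$$\mathbb E\bar R_T^{\mathtt f}\le\Big(\sqrt{\lambda S^2+\sigma^2\bar\Lambda_T}+XS\sqrt{2d\log(1+\kappa)}\Big)^2 .$$
*On the other hand, $\mathcal R_T^{\mathtt f}\ge\sqrt d\,X^2S^2/9$ for every $\lambda>0$ and $T\ge d^2$.*

See Appendix D. With Theorem 4.1 below, the first bound gives $\mathcal R_T^{\mathtt f}\sim\sigma^2d\log T$ for fixed parameters. The forward algorithm therefore beats ridge at first order for every $\lambda$ and every $d\ge2$.

The second bound shows what shrinking towards $0$ costs. When the noise is small, ridge with $\lambda=X^2$ pays at most about $2X^2S^2$, and no tuning of the forward algorithm is comparable in high dimension.

### 3.3 The guided forward algorithm

We keep the shrinkage and change its target, which is now supplied by gradient descent.

> **Algorithm 1: the guided forward algorithm ($\mathtt g$).** Given $\lambda$ and $X$, set $u_0=0$. For $t=1,2,\dots$:
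> 1. Observe $x_t$ and predict $\hat y^{\mathtt g}_t=(1-h_t)\,\hat y_t^{\mathtt r}+h_t\,x_t^\top u_{t-1}$.
> 2. Observe $y_t$ and set $u_t=u_{t-1}+\eta_t(y_t-x_t^\top u_{t-1})\,x_t/X^2$, where $\eta_t=1-\sqrt{1-h_t}$.

This adds $O(d)$ operations per round to ridge.

**Theorem 3.4.** *For every design,*
$$\mathbb E\bar R_T^{\mathtt g}\le(\lambda+X^2)\|\theta_*\|^2+\sigma^2\,\mathbb E\Lambda_T .$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge1$,*
$$\bar R_T^{\mathtt g}\le\lambda\|\theta_*\|^2+\sigma^2\Lambda_T+\Big(X\|\theta_*\|+3\sigma\sqrt{\log(1/\delta)}\Big)^2 .$$

See Appendix E. The first bound is (1) with the factor $1+\kappa$ removed from the noise term. The second has coefficient one on $\sigma^2\Lambda_T$, no iterated logarithm, and no product of $\log T$ with $\log(1/\delta)$. In both, the dimension enters only through $\Lambda_T$.

## 4 Application: the minimax regret

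We now let the signal grow with the horizon. Put $\rho=X^2S^2/(\sigma^2d)$ and $N=(T/d)\min(1,\rho)$.

**Theorem 4.1.** *As $N\to\infty$, uniformly in $d,T,X,S,\sigma$,*
$$\inf_{\mathcal A}\mathcal R_T^{\mathcal A}=(1+o(1))\,\big(X^2S^2+\sigma^2d\log N\big).$$
*The lower bound holds on a fixed design. Algorithm 1 attains the upper bound with $\lambda=\sigma^2d/S^2$. If $\rho\ge1$, it also does so with $\lambda=X^2/\log(T/d)$, which requires neither $S$ nor $\sigma$.*

Adaptivity therefore costs the best algorithm nothing at first order. It does cost ridge, even when $\lambda$ is tuned with full knowledge of the parameters.

**Corollary 4.2** (Tuning does not rescue ridge). *Fix $d\ge2$, $X$, $\sigma$ and $s>0$, and let $X^2S^2=s\,\sigma^2d\log T$. Measure regret in units of $\sigma^2d\log T$ and let $T\to\infty$. The minimax regret tends to $1+s$. Every limit point $\phi$ of $\inf_\lambda\mathcal R^{\mathtt r}_T$ satisfies*
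$$\phi>1+s\qquad\text{and}\qquad(1-7d^{-1/5})(1+\sqrt s)^2\le\phi\le(1+\sqrt s)^2 .$$

Both results are proved in Appendix F. At $s=1$ and as $d\to\infty$, optimally tuned ridge has twice the minimax regret. On fixed designs, by contrast, (2) with $\kappa=\sqrt{\log T}$ shows that ridge attains $1+s$.

## 5 Conclusion

The dependence of ridge's leading term on $X^2/\lambda$ is real, but it requires adaptive features and at least two dimensions. The forward algorithm removes it at the price of a larger bias, and a gradient descent hint removes that price. We have not found ridge's exact constant for fixed $d\ge3$, where Theorem 3.1 locates the excess over $d$ within a factor of eight. The exponent $1/5$ in Theorem 3.2 is not optimized.

## A Technical lemmas

Let $e_1,\dots,e_d$ be the standard basis, and put
$$M_t=\sum_{s\le t}\epsilon_sx_s-\lambda\theta_*,\qquad Q_t=M_t^\top G_t^{-1}M_t,\qquad w_t=x_t^\top G_{t-1}^{-1}x_t=\frac{h_t}{1-h_t}\le\kappa .$$
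Then $\Delta_t=x_t^\top G_{t-1}^{-1}M_{t-1}$ and $Q_0=\lambda\|\theta_*\|^2$. The Sherman–Morrison formula gives the classical recursion
$$Q_t-Q_{t-1}=\epsilon_t^2-(1-h_t)(\epsilon_t-\Delta_t)^2.\tag{3}$$
Hence, for every stopping time $\tau\le T$,
$$\mathbb E\Big[Q_\tau+\sum_{t\le\tau}(1-h_t)\Delta_t^2\Big]\le\lambda\|\theta_*\|^2+\sigma^2\,\mathbb E\sum_{t\le\tau}h_t.\tag{4}$$
For Gaussian noise this is an equality, so that
$$\mathbb E\bar R_T^{\mathtt r}=\lambda\|\theta_*\|^2+\sigma^2\,\mathbb E\sum_{t\le T}h_t-\mathbb EQ_T+\mathbb E\sum_{t\le T}h_t\Delta_t^2.\tag{5}$$

**Lemma A.1** (Leverages). *We have $-\sum_{t\le T}\log(1-h_t)=\Lambda_T$, and*
$$\Lambda_T-d\log(1+\kappa)\le\sum_{t\le T}h_t\le\Lambda_T,\qquad\sum_{t\le T}h_t^2\le2d\log(1+\kappa).$$

*Proof.* The identity follows from $1-h_t=\det G_{t-1}/\det G_t$. Put $G'_t=G_t+X^2I$. Since $G_t\preceq G'_{t-1}$,
$$h_t\ge\log\big(1+x_t^\top (G'_{t-1})^{-1}x_t\big)=\log\det G'_t-\log\det G'_{t-1}.$$
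Summing gives the lower bound. The remaining claims follow from $-\log(1-h)\ge h+h^2/2$. ∎

**Lemma A.2** (Exponential moments). *If $\epsilon$ is $1$-sub-Gaussian, $0\le A<1$ and $z\in\mathbb R$, then*
$$\mathbb E\,e^{A\epsilon^2/2+z\epsilon}\le(1-A)^{-1/2}e^{z^2/(2(1-A))}.$$

*Proof.* For an independent standard normal $Z$, the left side equals $\mathbb Ee^{(\sqrt AZ+z)\epsilon}$. This is at most $\mathbb Ee^{(\sqrt AZ+z)^2/2}$, which is the right side. ∎

By (3) and this lemma with $A=h_t$, the process $\exp(Q_t/(2\sigma^2)-\Lambda_t/2)$ is a supermartingale. Integrating Ville's inequality gives
$$\mathbb E\max_{t\le T}Q_t\le\lambda S^2+\sigma^2(\bar\Lambda_T+2).\tag{6}$$

**Lemma A.3** (Eliminating a coordinate). *Let $d=2$ and write $x_t=\xi_t\mathbf a+\zeta_t\mathbf b$ in an orthonormal basis. Define*
$$B_t=\mathbf b^\top G_t\mathbf b,\quad\beta_t=\frac{\mathbf a^\top G_t\mathbf b}{B_t},\quad g_t=\mathbf a^\top G_t\mathbf a-\beta_t^2B_t,\quad m_t=(\mathbf a-\beta_t\mathbf b)^\top M_t,$$
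$$c_t=\frac{B_{t-1}}{B_t},\qquad\chi_t=\xi_t-\beta_{t-1}\zeta_t,\qquad\nu_t=\frac{\zeta_t\,\mathbf b^\top M_{t-1}}{B_{t-1}} .$$
*Then*
$$g_t=g_{t-1}+c_t\chi_t^2,\qquad m_t=m_{t-1}+c_t\chi_t(\epsilon_t-\nu_t),\tag{7}$$
$$\Delta_t=\nu_t+\frac{\chi_tm_{t-1}}{g_{t-1}},\quad w_t=\frac{\zeta_t^2}{B_{t-1}}+\frac{\chi_t^2}{g_{t-1}},\quad Q_t=\frac{(\mathbf b^\top M_t)^2}{B_t}+\frac{m_t^2}{g_t},\quad1-h_t=\frac{c_tg_{t-1}}{g_t}.\tag{8}$$

*Proof.* Both parts of (7) are instances of the algebraic identity
$$\xi\xi'+\frac{PP'}B-\frac{(P+\zeta\xi)(P'+\zeta\xi')}{B+\zeta^2}=\frac B{B+\zeta^2}\Big(\xi-\frac{\zeta P}B\Big)\Big(\xi'-\frac{\zeta P'}B\Big).$$
For (8), use $G_t^{-1}=\mathbf b\mathbf b^\top/B_t+(\mathbf a-\beta_t\mathbf b)(\mathbf a-\beta_t\mathbf b)^\top/g_t$ and $\det G_t=B_tg_t$. ∎

For $g>0$ let
$$W(g)=\frac{\Psi(g/\kappa)}\kappa=\sum_{j\ge0}\frac{\kappa^2}{(g+j\kappa)^2(g+(j+1)\kappa)},\qquad\text{so that}\qquad\gamma(\kappa)=\max_{g\ge1}\,(g-1)W(g).$$

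**Lemma A.4.** *The functions $W$ and $1/W$ are convex, and $\kappa/(2g^2)\le W(g)\le\kappa/g^2$. The function $\gamma$ is continuous, and $\kappa/8\le\gamma(\kappa)\le\kappa/4$.*

*Proof.* We have $\Psi(z)=\int_0^\infty e^{-zu}\,u\,k(u)\,du$ with $k(u)=(1-e^{-u})^{-1}-1/u$. Since $k'(u)=u^{-2}-(2\sinh(u/2))^{-2}>0$, the function $k$ increases from $1/2$ to $1$. This gives the convexity of $W$ and the bounds on $W$ and $\gamma$. As a finite maximum of affine functions of $1/\kappa$, the function $\gamma$ is convex in $1/\kappa$ and hence continuous.

Lazarević's inequality $\cosh x\le(\sinh x/x)^3$ gives
$$k''(u)=\frac{\cosh(u/2)}{4\sinh^3(u/2)}-\frac2{u^3}\le0 .$$
Thus $e^{-zu}uk(u)$ is log-concave in $u$. A nonnegative variable $Y$ with log-concave density has increasing hazard rate, and so $\mathbb EY^2\le2(\mathbb EY)^2$ [16]. Here this reads $\Psi\Psi''\le2(\Psi')^2$, which says that $(1/\Psi)''\ge0$. ∎

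**Proof of Proposition 2.1.** Inequality (1) follows from (4) and $1-h_t\ge1/(1+\kappa)$.

On a fixed design, $\mathbb E\Delta_t$ is the error of ridge without noise, so $\sum_t(\mathbb E\Delta_t)^2\le(1+\kappa)\lambda S^2$. Also $\operatorname{Var}\Delta_t\le\sigma^2w_t=\sigma^2(h_t+h_tw_t)$, and
$$h_tw_t=\frac{w_t^2}{1+w_t}\le\frac{X^2\|G_{t-1}^{-1}x_t\|^2}{1+w_t}=X^2\big(\operatorname{tr}G_{t-1}^{-1}-\operatorname{tr}G_t^{-1}\big).$$
These terms sum to at most $\kappa d$, which proves (2). ∎

## B Ridge regression: lower bounds

In Appendices B and C we rescale to $\lambda=\sigma=1$. Then $X^2=\kappa$, and $S$ stands for the original $\sqrt\lambda S/\sigma$.

**The design.** Let $d\ge2$ and $\theta_*=-Se_1$. Call $p\ge1$ of the coordinates $2,\dots,d$ *sources* and the others *spare*. Choose $v\in[0,v_{\max}]$, where $v_{\max}$ is fixed, and put
$$n=\lfloor T/(3d)\rfloor,\qquad F=p\log T,\qquad\alpha=\sqrt{v/F},\qquad n_0=4/\kappa .$$
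All asymptotic statements in this appendix are uniform in $\kappa\ge\kappa_0$, $S$ and $v$.

- *Phase 1.* For each source $j$, run a block of $n$ rounds, indexed within the block by $t=1,\dots,n$. With $Z_t=\sum_{s\le t}\epsilon_s$ and $\bar\xi_t=\sum_{s\le t}\xi_s/(t+n_0)$, play
$$x_t=\xi_te_1+\tfrac{\sqrt\kappa}2e_j,\qquad\xi_t=\bar\xi_{t-1}-\alpha\nu_t,\qquad\nu_t=\frac{Z_{t-1}}{t-1+n_0}.$$
If a feature would have norm above $\sqrt\kappa$, declare failure and play zero for the rest of the phase.
- *Phase 2.* Play a deterministic list of at most $n$ features with no source component. It is specified below.
- *Phase 3.* Play each $\sqrt\kappa e_i$ for $n$ rounds, then play zero until round $T$.

**First step: the main term.** Phase 3 ensures $G_T\succeq(1+n\kappa)I$. Lemma A.1 gives $\sum_th_t\ge d\log T-O(1)$. Since $\mathbb E\|M_T\|^2\le S^2+T\kappa$, we also have $\mathbb EQ_T\le S^2/(1+n\kappa)+T/n$. By (5),
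$$\mathbb E\bar R_T^{\mathtt r}\ge(1-o(1))(S^2+d\log T)+\mathcal E,\qquad\mathcal E=\mathbb E\sum_{\text{Phase 2}}h_t\Delta_t^2.\tag{9}$$

**Second step: the state after Phase 1.** Consider a block run without the failure rule. We have $\bar\xi_t=\bar\xi_{t-1}-\alpha\nu_t/(t+n_0)$, and so
$$\max_t|\xi_t|\le\alpha\Big(\sup_{t\ge1}|Z_t|/t+\sum_{t\ge1}|Z_t|/t^2\Big).$$
The bracket is almost surely finite, with a law that involves no parameter, and $\alpha\to0$. Failure therefore has probability $o(1)$.

Suppose there is no failure, and eliminate the source coordinates from $G$ and $M$. The Schur complement is $\tilde G=\operatorname{diag}(g,1,\dots,1)$ and the reduced vector is $me_1$, for some $g$ and $m$. The source block of $G$ is diagonal, so each source contributes separately according to (7), with $\chi_t=-\alpha\nu_t$ and $c_t=(t-1+n_0)/(t+n_0)$. Summing over all blocks,
$$g=1+\alpha^2\sum c_t\nu_t^2,\qquad m=S+\alpha\sum c_t\nu_t^2-\alpha\sum c_t\nu_t\epsilon_t .$$
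Within one block,
$$\mathbb E\sum_{t\le n}c_t\nu_t^2=\sum_{t\le n}\frac{t-1}{(t-1+n_0)(t+n_0)}=\log n+O(1).$$
Since $\operatorname{Cov}(Z_s^2,Z_t^2)=2s^2$ for $s\le t$, this sum has variance at most $4\sum_{s\le t\le n}t^{-2}=O(\log n)$. The martingale $\sum c_t\nu_t\epsilon_t$ also has variance $O(\log n)$. Chebyshev's inequality gives
$$g=(1+v)(1+o_P(1)),\qquad m=(S+\sqrt{vF})(1+o_P(1)).\tag{10}$$

Condition on Phase 1. In Phase 2 the matrix $\tilde G$ increases by $x_tx_t^\top$ each round, the $h_t$ are deterministic, and $\Delta_t$ has mean $\bar\Delta_t=m\,x_t^\top\tilde G_{t-1}^{-1}e_1$. By Jensen's inequality, we may replace $\Delta_t$ by $\bar\Delta_t$ when bounding $\mathcal E$ from below. All terms are nonnegative, so a lower bound in probability gives one in expectation.

**Third step: no spare coordinates.** Take $p=d-1$, and let Phase 2 repeat $\sqrt\kappa e_1$ for $n$ rounds. Then
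$$\sum h_t\bar\Delta_t^2=m^2\big(W(g)-W(g+n\kappa)\big).$$
Lemma A.4 gives $W(g+n\kappa)/W(g)\le2g^2/(n\kappa)^2$. Comparing the series term by term, (10) gives $W(g)/W(1+v)\to1$ in probability. Therefore
$$\mathcal R_T^{\mathtt r}\ge(1-o(1))\Big[S^2+d\log T+\big(S+\sqrt{v(d-1)\log T}\big)^2W(1+v)\Big].\tag{11}$$
Maximizing $vW(1+v)$ proves the lower bound of Theorem 3.1 for $d\ge2$. For $d=1$ it follows from Theorem 4.1.

**Fourth step: proof of Theorem 3.2.** Put $\varepsilon=d^{-1/5}$, and assume $\varepsilon<1/7$, since otherwise there is nothing to prove. Use $k=\lceil2\varepsilon^{-4}\rceil$ spare coordinates, so that $p=d-1-k\ge(1-3\varepsilon)d$. For each spare $i$, Phase 2 repeats
$$x=\sqrt\kappa\,\big(\sqrt\varepsilon\,e_1+\sqrt{1-\varepsilon}\,e_i\big)$$
for $q=\lceil\varepsilon/\kappa\rceil$ rounds. For large $T$ we have $kq\le n$. By Cauchy–Schwarz, each of these rounds satisfies
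$$w_t\ge\frac{(x_t^\top e_i)^2}{e_i^\top G_{t-1}e_i}\ge\frac{\kappa(1-\varepsilon)}{1+(q-1)\kappa}\ge\kappa(1-2\varepsilon).$$
Each spare coordinate increases $1/(e_1^\top\tilde G^{-1}e_1)$ by $q\kappa\varepsilon/(1+q\kappa(1-\varepsilon))\ge\varepsilon^2/2$. This quantity thus goes from $g$ to at least $g+\varepsilon^{-2}$. By (3) without noise, $(1-h_t)\bar\Delta_t^2$ is the decrease of $m^2e_1^\top\tilde G^{-1}e_1$ in round $t$. Since $h_t=w_t(1-h_t)$,
$$\sum h_t\bar\Delta_t^2\ge\kappa(1-2\varepsilon)\,\frac{m^2}g\,(1-\varepsilon^2g).$$

Choose $v=\min(1/\varepsilon-1,\,F/S^2)$, so that $\varepsilon^2(1+v)\le\varepsilon$. We claim that
$$\frac{(S+\sqrt{vF})^2}{1+v}\ge(1-\varepsilon)(S^2+F).$$
If $v=F/S^2$, the left side equals $S^2+F$. Otherwise $F\ge vS^2$, the numerator is at least $v(F+2S^2)$, and $v/(1+v)=1-\varepsilon$. This proves the claim.

**Proof aggregation.** By (10), $\mathcal E\ge(1-4\varepsilon-o(1))\kappa(S^2+F)$. Substituting $F\ge(1-3\varepsilon)d\log T$ and using (9) proves Theorem 3.2. ∎

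## C Ridge regression: upper bounds

Write $L=\log T$ and keep all other parameters fixed. The estimates below are uniform over designs and over $\theta_*$. By (5), it suffices to bound $\mathbb E\sum_th_t\Delta_t^2$.

### C.1 Any dimension

Let $\tau$ be the first time that $\lambda_{\min}(G_t)\ge L$, capped at $T$. Then $\lambda_{\min}(G_\tau)\le L+\kappa$, so $\Lambda_\tau\le(d-1)L+O(\log L)$. We have $w_t\le\kappa$ up to $\tau$ and $w_t\le\kappa/L$ afterwards. Applying (4) at $\tau$ and at $T$,
$$\mathbb E\sum_th_t\Delta_t^2=\mathbb E\sum_tw_t(1-h_t)\Delta_t^2\le\kappa(d-1)L+O(\log L).$$
This is the general upper bound of Theorem 3.1.

### C.2 Dimension two

We reduce the problem to a deterministic inequality. It says that interleaving Phases 1 and 2 of Appendix B gains nothing.

**Lemma C.1.** *Let $1\le g_0\le g_1\le\cdots$, $D_t=g_t-g_{t-1}$ and $m_0=0$. Suppose that each of finitely many steps is either heavy, with $D_t\le\kappa$ and $m_t=m_{t-1}$, or light, with $(m_t-m_{t-1})^2=D_tf_t$ for some $f_t\ge0$. Then*
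$$\sum_{\rm heavy}\frac{D_t^2\,m_{t-1}^2}{g_{t-1}^2\,g_t}\le\gamma(\kappa)\sum_{\rm light}f_t .$$

*Proof.* By continuity, after shifting all $g_t$, we may assume $g_0>1$. Let $g^*>1$ maximize $(g-1)W(g)$. The line $(g-1)/\gamma$ is tangent to the convex function $1/W$ at $g^*$. Define $U(g)=\gamma/(g-1)$ for $g\le g^*$, and $U(g)=W(g)$ for $g\ge g^*$. Then $(1/U)'\ge1/\gamma$ everywhere. For $g\le g^*$ we have $U\ge W$ and $(1/W)'\le1/\gamma$, so
$$-U'=U^2/\gamma\ge W^2(1/W)'=-W'.$$
Hence $U-W$ is nonincreasing.

In a light step, Cauchy–Schwarz gives
$$m_t^2\le\big(U(g_{t-1})m_{t-1}^2+\gamma f_t\big)\big(1/U(g_{t-1})+D_t/\gamma\big).$$
The last factor is at most $1/U(g_t)$, so the potential $U(g)m^2$ increases by at most $\gamma f_t$.

In a heavy step from $g$ to $g+D$, the convexity of $W$ gives
$$U(g)-U(g+D)\ge W(g)-W(g+D)\ge\frac D\kappa\big(W(g)-W(g+\kappa)\big)=\frac{D\kappa}{g^2(g+\kappa)}\ge\frac{D^2}{g^2(g+D)}.$$
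The potential starts at zero and stays nonnegative, which proves the lemma. ∎

**First step: fixing a basis.** Now let $\tau$ be the first time that $\lambda_{\max}(G_t)\ge L$, capped at $T$. Since $\Lambda_\tau\le2\log(L+\kappa)$, inequality (4) gives
$$\mathbb E\Big[Q_\tau+\sum_{t\le\tau}\Delta_t^2\Big]=O(\log L).$$
If $\tau<T$, apply Lemma A.3 in an eigenbasis of $G_\tau$, with $\mathbf b$ the top eigenvector. For $t\ge\tau$ we have $B_t\ge L$ and
$$g_t=(\mathbf a-\beta_t\mathbf b)^\top G_t(\mathbf a-\beta_t\mathbf b)\ge1+L\beta_t^2 .$$
Together with (8), this gives, for $t>\tau$,
$$\chi_t^2\le\kappa\Big(1+\frac{g_{t-1}}L\Big),\qquad\frac1{c_t}\le1+\frac\kappa L,\qquad w_t\le\frac{2\kappa}L+\frac\kappa{g_{t-1}},\qquad\nu_t^2\le\frac{\kappa Q_{t-1}}L.\tag{12}$$
By (6), $\mathbb E\max_{t>\tau}\nu_t^2=O(1)$. Applying (3) to the coordinate $\mathbf b$ alone, from time $\tau$ onwards, gives
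$$\mathbb E\sum_{t>\tau}c_t\nu_t^2\le\mathbb EQ_\tau+\mathbb E\sum_{t>\tau}(1-c_t)\le\mathbb EQ_\tau+\log(1+T\kappa)=L+O(\log L).\tag{13}$$

**Second step: isolating the costly rounds.** Fix $\varepsilon>0$, and call a round $t>\tau$ *heavy* if $h_t>\varepsilon$. By (1), the other rounds after $\tau$ contribute at most $\varepsilon(2+2\kappa+o(1))L$ to $\mathbb E\sum_th_t\Delta_t^2$. By Lemma A.1, there are at most $4\varepsilon^{-2}\log(1+\kappa)$ heavy rounds. From here on, implied constants may depend on $\varepsilon$.

Put $H=2\kappa/\varepsilon$, and call $t>\tau$ *active* if $g_{t-1}\le H$. The active rounds form a predictable interval starting at $\tau+1$, possibly empty. By (12), for large $T$ every heavy round is active. Call the other active rounds *light*. On active rounds,
$$D_t=g_t-g_{t-1}\le\chi_t^2\le\kappa':=\kappa(1+H/L),$$
and these $D_t$ sum to at most $H+\kappa'$.

Let $\tilde m_t=-\sum_{\text{light }s\le t}c_s\chi_s\nu_s$. By (7), during the active interval $m_t-\tilde m_t$ is the sum of three terms:

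- the initial value $m_\tau$, which satisfies $m_\tau^2\le HQ_\tau$;
- the martingale $\sum_sc_s\chi_s\epsilon_s$, whose predictable variation is at most $H+\kappa'$;
- the sum $-\sum_{\text{heavy }s\le t}c_s\chi_s\nu_s$, which is $O(\max_{s>\tau}|\nu_s|)$.

With Doob's inequality, we get $\mathbb E\max_{t\text{ active}}(m_{t-1}-\tilde m_{t-1})^2=O(\log L)$. The number of heavy rounds is bounded, so (8) gives
$$\mathbb E\sum_{\rm heavy}\Big(\Delta_t-\frac{\chi_t\tilde m_{t-1}}{g_{t-1}}\Big)^2=O(\log L).\tag{14}$$

**Proof aggregation.** On a heavy round, (8) and (12) give $\varepsilon<h_t\le\kappa/L+D_t/g_t$. Hence $h_t\le(1+o(1))D_t/g_t$. Also $\chi_t^2=D_t/c_t\le(1+o(1))D_t$. Apply Lemma C.1 to $(g_t,\tilde m_t)$, with parameter $\kappa'$ and $f_t=c_t\nu_t^2$. By (13) and the continuity of $\gamma$,
$$\mathbb E\sum_{\rm heavy}h_t\Big(\frac{\chi_t\tilde m_{t-1}}{g_{t-1}}\Big)^2\le(\gamma(\kappa)+o(1))L .$$
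By (14) and Minkowski's inequality, the same bound holds for $\mathbb E\sum_{\rm heavy}h_t\Delta_t^2$. Substituting in (5), then letting $T\to\infty$ and $\varepsilon\to0$, gives $\limsup\mathcal R_T^{\mathtt r}/L\le2+\gamma(\kappa)$. This completes the proof of Theorem 3.1. ∎

## D Analysis of the forward algorithm

We return to the original units. The error of the forward algorithm is $(1-h_t)\Delta_t-h_tx_t^\top\theta_*$. The upper bound of Theorem 3.3 follows from Minkowski's inequality, (4) and Lemma A.1.

For the lower bound we use fixed designs. Both algorithms are linear in the labels, so their expected regret is at least their regret without noise. Take $\theta_*=Se_1$. On the constant design $x_t=Xe_1$, the noiseless errors of ridge and of the forward algorithm have magnitudes
$$\frac{XS}{1+(t-1)\kappa}\qquad\text{and}\qquad\frac{XS(1+\kappa)}{1+t\kappa},$$
and the second is at least the first. Comparing with an integral,
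$$\min(\mathcal R_T^{\mathtt r},\mathcal R_T^{\mathtt f})\ge\frac{X^2S^2}{\kappa+1/T}.\tag{15}$$
This proves the claim when $\kappa\le8/\sqrt d$. The first round alone proves it when $d\le81$.

In the remaining case, play $X(e_1+e_i)/\sqrt2$ for $\lceil\sqrt d\rceil$ rounds, for each $i=2,\dots,d$. At the $j$-th repetition,
$$h_t\ge\frac{(x_t^\top e_i)^2}{e_i^\top G_te_i}=\frac1{2/\kappa+j}\ge\frac1{\sqrt d/4+j}.$$
Consequently
$$\sum_th_t^2(x_t^\top\theta_*)^2\ge\frac{(d-1)X^2S^2}2\int_0^{\sqrt d}\frac{du}{(\sqrt d/2+u)^2}\ge\frac58\sqrt d\,X^2S^2 .$$
Without noise, (3) gives $\sum_t(1-h_t)^2\Delta_t^2\le\lambda S^2\le\sqrt d\,X^2S^2/8$. By the triangle inequality, the regret is at least $\frac{(\sqrt5-1)^2}8\sqrt d\,X^2S^2\ge\sqrt d\,X^2S^2/9$. ∎

## E Analysis of the guided forward algorithm

Rescale to $\sigma=1$, and put
$$\Phi_t=X^2\|u_t-\theta_*\|^2,\qquad z_t=x_t^\top(u_{t-1}-\theta_*),\qquad r_t=y_t-x_t^\top u_{t-1}=\epsilon_t-z_t .$$

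**First step: two deterministic inequalities.** By convexity, $(y_t-\hat y_t^{\mathtt g})^2\le(1-h_t)(\epsilon_t-\Delta_t)^2+h_tr_t^2$. Summing and using (3),
$$\bar R_T^{\mathtt g}\le\lambda\|\theta_*\|^2+\sum_{t\le T}h_tr_t^2.\tag{16}$$
The step size satisfies $2\eta_t-\eta_t^2=h_t$. Expanding the square gives
$$\Phi_t-\Phi_{t-1}\le2\eta_tr_tz_t+\eta_t^2r_t^2=2\eta_tr_t\epsilon_t-h_tr_t^2.\tag{17}$$

**Second step: expectation.** We have
$$\mathbb E[2\eta_tr_t\epsilon_t\mid\mathcal F_{t-1}]\le2\eta_t\le-2\log(1-\eta_t)=-\log(1-h_t).$$
Thus $\mathbb E\sum_th_tr_t^2\le\Phi_0+\mathbb E\Lambda_T$, and (16) gives the first claim.

**Third step: a supermartingale.** Fix $0<\beta\le1/3$ and put $\alpha=\beta(1-\beta)$. Drop the index $t$, and set $B=\beta\eta$ and $A=\alpha h+\beta\eta^2=2\alpha\eta+\beta^2\eta^2$. By (17),
$$\alpha hr^2+\beta(\Phi_t-\Phi_{t-1})\le A\epsilon^2+2(B-A)z\epsilon+(A-2B)z^2 .$$
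Since $2B-B^2-A=2\beta^2\eta(1-\eta)\ge0$, we have $A<1$ and
$$\frac{(B-A)^2}{1-A}+A-2B=\frac{A-2B+B^2}{1-A}\le0 .$$
Lemma A.2 therefore gives
$$\mathbb E\big[e^{(\alpha hr^2+\beta(\Phi_t-\Phi_{t-1}))/2}\mid\mathcal F_{t-1}\big]\le(1-A)^{-1/2}.$$
Moreover $\alpha(1-2\alpha)\ge\frac{10}{27}\beta\ge\beta^2$. All nonconstant terms in the binomial series of $(1-\eta)^{2\alpha}$ are negative, so
$$(1-h)^\alpha=(1-\eta)^{2\alpha}\le1-2\alpha\eta-\alpha(1-2\alpha)\eta^2\le1-A .$$
It follows that $\exp\big(\tfrac12[\alpha\sum_{t\le T}h_tr_t^2+\beta(\Phi_T-\Phi_0)-\alpha\Lambda_T]\big)$ is a supermartingale starting at one.

**Proof aggregation.** Let $D=2\log(1/\delta)$. By Ville's inequality and $\Phi_T\ge0$, with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}h_tr_t^2\le\Lambda_T+\frac{\Phi_0}{1-\beta}+\frac D{\beta(1-\beta)} .$$
Choose $\beta=1/(3+\sqrt{\Phi_0/D})$. The last two terms then sum to at most
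$$\Phi_0+2\sqrt{\Phi_0D}+\tfrac92D\le\big(\sqrt{\Phi_0}+3\sqrt{\log(1/\delta)}\big)^2 .$$
With (16), this proves Theorem 3.4. ∎

## F The minimax regret

### F.1 Proof of Theorem 4.1

**Upper bound.** With $\lambda=\sigma^2d/S^2$ we have $\kappa=\rho$. For $N\ge1$, Theorem 3.4 gives
$$\frac{\mathcal R^{\mathtt g}_T}{\sigma^2d}\le1+\rho+\log\big(1+N\max(1,\rho)\big)\le\rho+\log N+2+\log\max(1,\rho).$$
The last two terms are $o(\rho+\log N)$, uniformly in $\rho$. If $\rho\ge1$ and $\lambda=X^2/\log N$, the bound is instead $(1+1/\log N)\rho+\log(1+N\log N)$, which also suffices.

**Lower bound.** Play each $Xe_i$ for $n=\lfloor T/d\rfloor$ rounds. Fix $\varepsilon\in(0,1)$ and draw the variables $X\theta_{*,i}/\sigma$ independently from a symmetric prior. This prior is an equal mixture of two squared-cosine densities, supported on the intervals $\pm[(1-\varepsilon)\sqrt\rho,\sqrt\rho]$ and vanishing at their endpoints. Then $\|\theta_*\|\le S$. The prior has variance at least $(1-\varepsilon)^2\rho$ and Fisher information $J=4\pi^2/(\varepsilon^2\rho)$.

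Observations of one coordinate say nothing about the others. In units of $\sigma^2$, the first prediction of each coordinate has Bayes risk at least $(1-\varepsilon)^2\rho$. After $j$ observations with unit Gaussian noise, the van Trees inequality [17] bounds the Bayes risk below by $1/(j+J)$. Every algorithm therefore satisfies, for $N\ge1$,
$$\frac{\mathcal R_T^{\mathcal A}}{\sigma^2d}\ge(1-\varepsilon)^2\rho+\log\frac{n+J}{1+J}\ge(1-\varepsilon)^2\rho+\log N-\log\Big(2+\frac{8\pi^2}{\varepsilon^2}\Big).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### F.2 Proof of Corollary 4.2

The minimax value follows from Theorem 4.1. In the units of the corollary, $\lambda S^2=s/\kappa$. Choosing $\kappa=\sqrt s$ in (1) gives $\phi\le(1+\sqrt s)^2$.

Put $\kappa_0=s/(2(1+\sqrt s)^2)$. For $\kappa\le\kappa_0$, inequality (15) bounds the regret below by $2(1+\sqrt s)^2-o(1)$, so such tunings can be ignored. For $\kappa\ge\kappa_0$, Theorem 3.2 applies uniformly, and $(1+\kappa)(1+s/\kappa)\ge(1+\sqrt s)^2$. This gives the quantitative lower bound.

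For the strict inequality, use (11) with $v=0$ and with $v=1$. We have $1+W(1)=\sum_{j\ge0}\kappa/(1+j\kappa)^2$ and $W(2)\ge\kappa/8$. Uniformly in $\kappa\ge\kappa_0$, the regret is therefore at least
$$(1-o(1))\Big[1+\max\Big\{s+\frac s{(1+\kappa)^2},\ \frac\kappa{16}\Big\}\Big].$$
The infimum of the bracket over $\kappa$ is strictly larger than $1+s$. ∎
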